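\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\boldeta}{\boldsymbol{\eta}}
\newcommand{\boldlambda}{\boldsymbol{\lambda}}
\newcommand{\lambdabar}{\overline{\lambda}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{corollary}{\textbf{Corollary}}

\begin{document}

\title{The Welfare Cost of Revealing Queue Lengths under\\
Pigouvian Tolls with Parallel Exponential Servers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bodas, Ganesh and Manjunath showed that one Pigouvian toll per server supports the
socially optimal allocation of heterogeneous customers to parallel queues, provided
that customers cannot see the queues. We determine how badly this guarantee can fail
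if the queue lengths are revealed and the tolls stay in place. For $N$ first-come
first-served exponential servers with Poisson arrivals, the social cost is multiplied
by at most $2N-1$. The linear order is attained. For each $\eps\in(0,1/4]$ and all large
$N$, three classes with delay sensitivities $(1-\eps)^2$, $1$ and $(1+\eps)^2$ suffice
for a factor $\Omega(\eps^6N)$. In a variant with a continuum of classes, every price
vector that supports the optimum suffers this loss. With identical customers, the worst
factor is $\sqrt N/2+O(\log N)$. Without tolls, revealing the queues never increases the
mean delay of any class.
\end{abstract}

\section{Introduction}

We consider a facility with several servers of different speeds, each with its own queue
and its own admission price. Customers arrive at random, and each picks the queue that
offers the best combination of price and delay. They weigh the two differently,
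according to their {\bf delay sensitivity}. The social cost is the total delay per unit
time, with each customer's delay weighted by its sensitivity. Prices are transfers and
do not count towards it.

Suppose that the queues are {\bf hidden}, so that customers know only the mean delays.
Bodas, Ganesh and Manjunath~\cite{BGM} proved that the best allocation is then an
equilibrium if each server charges its {\bf Pigouvian toll}, the cost that a marginal
arrival imposes on others. They left the case of {\bf visible} queues for future
research, with a warning that more information need not help.

Whoever sets the prices often does not control this information. A navigation service
may report the backlog on a toll road, and users of a computing service may probe its
servers before submitting a job. One might expect such information to be harmless, since
it steers customers away from long queues and towards idle servers. Our aim is to find
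out whether the tolls of~\cite{BGM} keep their guarantee, even approximately, when the
queues become visible. We work with Poisson arrivals and $N$ exponential servers
operating first-come first-served (FCFS).

They do not. We construct systems in which revealing the queue lengths multiplies the
social cost by a factor of order $N$, and we prove that this order is the worst possible.
The sensitivities can lie in an arbitrarily narrow fixed range, although the constant
shrinks with the range. The loss comes from displacement. Patient customers take servers
of medium speed whenever they see them idle. The customers for whom those servers were
intended then move to a fast and heavily loaded server, where they delay almost everyone
else. We also show that choosing different prices from among those that support the
optimum need not help.

Our second contribution is the sharp asymptotic loss for identical customers, which is
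$\sqrt N/2$. Thus slight heterogeneity changes the order of the worst case from $\sqrt N$
to $N$. Both effects depend on the prices: if all servers are free, then revealing the
queues harms no class. All our lower bounds concern prices set for hidden queues, and not
prices re-optimized after the queues are revealed.

The rest of this section reviews earlier work. Section~\ref{sec:model} gives the model
and the results, Section~\ref{sec:proofs} the proofs, and Section~\ref{sec:discussion}
some limitations and open questions.

\subsection{Related Work}

For hidden parallel queues and identical customers, Bell and Stidham~\cite{BS} described
the equilibrium and the social optimum; the square-root allocation that we use below is
due to them. Haviv and Roughgarden~\cite{HR} proved that the untolled equilibrium of $N$
exponential servers costs at most $N$ times the optimum, and that this is tight. The
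model with heterogeneous customers and prices is that of~\cite{BGM}. These papers compare
outcomes within the hidden regime, whereas we compare the two regimes.

Visible queues with strategic customers go back to Naor~\cite{Naor}. Hassin~\cite{H86}
asked whether the length of a single queue should be revealed to customers who may balk.
This question has a large literature; see~\cite{H16} for a survey and~\cite{ZH} for a
recent contribution. There, information changes the number of customers served. In our
setting everyone is served, and only the routing changes. Chen, Holmes and
Ziedins~\cite{CHZ} compared state-dependent and probabilistic equilibria for two parallel
batch-service queues. Joining the shortest queue is optimal for identical exponential
servers~\cite{Winston}, but natural greedy rules can fail to be optimal more
generally~\cite{Whitt}. We know of no earlier tight bound in $N$, or unbounded lower
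bound, on the effect of revealing optimally priced parallel queues.

Harmful information is also familiar in transportation~\cite{APL}. Acemoglu \emph{et
al.}~\cite{AMMO} characterized the networks in which users can be hurt by learning of
additional routes. That paradox cannot occur on parallel links. Our customers know all
the routes from the start and learn only the current backlog, and we find that parallel
links then offer no protection.

Our proofs use the drift method. Comparing a greedy rule with a fixed random one is a
standard device from the analysis of max-weight policies~\cite{TE}. The first step of
Lemma~\ref{lem:pool} follows the state-space collapse approach of Eryilmaz and
Srikant~\cite{ES}, with an exponential test function as in Hajek~\cite{Hajek}. The
additional difficulty here is that the estimates must hold uniformly over the number of
servers and their speeds.

\section{Model and Results}
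\label{sec:model}

There are $N\ge2$ single-server FCFS queues. Service times at queue $j$ are independent
and exponential with rate $\mu_j$. Customers arrive as a Poisson process and are marked
independently with a sensitivity $\beta$, also called their class. The arrival rates of
the classes form a measure $\boldeta$ with compact support in $(0,\infty)$ and total mass
$\eta$, where $0<\eta<\sum_j\mu_j$. Every customer joins one queue and stays there until
served. Queue $j$ charges a fixed price $c_j$.

We first recall the hidden regime. An \emph{allocation} is a decomposition
$\boldeta=\boldlambda_1+\dots+\boldlambda_N$ into non-negative measures with masses
$\lambda_j<\mu_j$. Queue $j$ is \emph{used} if $\lambda_j>0$. Write
\[
\rho_j=\frac{\lambda_j}{\mu_j},\qquad d_j=\frac1{\mu_j-\lambda_j},\qquad
\lambdabar_j=\int\beta\,d\boldlambda_j(\beta),
\]
so that $d_j$ is the mean delay (sojourn time) at queue $j$. The social cost of the
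allocation is $U=\sum_j\lambdabar_jd_j$. A \emph{social optimum} is an allocation
attaining the least cost, $U^*$. An allocation is a \emph{Wardrop equilibrium} for the
prices $c$ if
\begin{equation}\label{eq:wardrop}
c_j+\beta d_j\le c_k+\beta d_k\quad\text{for all $j,k$ and all }
\beta\in\operatorname{supp}(\boldlambda_j).
\end{equation}
By \cite[Lemma 1 and Theorem 1]{BGM}, a social optimum exists, and each social optimum is
a Wardrop equilibrium for its Pigouvian tolls
\begin{equation}\label{eq:toll}
c_j=\lambdabar_jd_j^2 .
\end{equation}

In the visible regime, an arriving customer sees the number $n_j$ of customers at each
queue, including the one in service. Its expected delay at queue $j$ is
\[
x_j=(n_j+1)/\mu_j ,
\]
whatever later arrivals do. In equilibrium it therefore joins a queue $J$ that minimizes
$c_j+\beta x_j$. Ties are broken by a fixed, possibly random, rule depending on $\beta$
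and $n=(n_1,\dots,n_N)$. Our results hold for every such rule.

\begin{lemma}\label{lem:stable}
For any prices, the Markov chain $n$ has a unique stationary distribution, and each $n_j$
has a finite mean under it.
\end{lemma}

All expectations below are stationary ones. Since Poisson arrivals see the stationary
distribution, the social cost with visible queues is
\[
V(c)=\eta\,\E[\beta x_J].
\]
We begin with the observation that information is harmless when there are no prices.

\begin{lemma}\label{lem:free}
Let $c=0$, and let $d$ be the common mean delay of the used queues in a Wardrop
equilibrium. With visible queues, every class has mean delay at most $d$.
\end{lemma}

With Pigouvian tolls, the following guarantee survives. It does not depend on the range
of sensitivities or on the service rates.

\begin{theorem}\label{thm:upper}
Let $c$ be the Pigouvian tolls of a social optimum with utilizations $\rho_j$. Then
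\[
V(c)\le\min\Bigl\{2N-1,\ 1+2\sum_j\rho_j\Bigr\}\,U^*.
\]
\end{theorem}

Our main result is that the linear growth is real, even for nearly identical customers.

\begin{theorem}\label{thm:lower}
Fix $\eps\in(0,1/4]$. For all sufficiently large $N$, there is a system with $N$ queues
and three classes, of sensitivities $(1-\eps)^2$, $1$ and $(1+\eps)^2$, with the
following properties. The social optimum is unique, and if $c$ denotes its Pigouvian
tolls, then
\begin{equation}\label{eq:lower}
V(c')\ge\frac{\eps^6N}{2000}\,U^*
\end{equation}
for all prices $c'$ with $\max_j|c'_j-c_j|\le\eps^2/4$. The most sensitive class makes up
a fraction $1-O_\eps(1/N)$ of the arrivals. Its mean delay is $O_\eps(1/N)$ at the social
optimum, and at least $\eps^2/3$ with visible queues and prices $c'$.
\end{theorem}

For comparison, the bound of~\cite{HR} and Lemma~\ref{lem:free} give
$V(0)\le\kappa NU^*$, where $\kappa$ is the ratio of the largest sensitivity to the
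smallest. So for fixed $\kappa>1$, once the queues are visible, Pigouvian tolls have a
worst case of the same order in $N$ as no tolls at all.

With finitely many classes, prices other than \eqref{eq:toll} may also support the
optimum, and one might hope to select a robust price vector from among them. This is not
possible in general.

\begin{corollary}\label{cor:all}
Fix $\eps\in(0,1/4]$. For all sufficiently large $N$, there is a system with $N$ queues
and $\operatorname{supp}(\boldeta)=[(1-\eps)^2,(1+\eps)^2]$ in which \eqref{eq:lower}
holds for every price vector $c'$ that makes some social optimum a Wardrop equilibrium.
\end{corollary}

Finally, we show that heterogeneity is necessary for a linear loss, and we find the
leading term of the loss without it.

\begin{theorem}\label{thm:one}
Let $R_N$ be the supremum of $V(c)/U^*$ over systems with $N$ queues and a single class,
where $c$ denotes the Pigouvian tolls. Then
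\[
\frac{\sqrt{N-1}-1}{2}\le R_N\le\frac{\sqrt N}{2}+O(\log N).
\]
\end{theorem}

The extremal example here works differently from that of Theorem~\ref{thm:lower}. With
hidden queues, a small expected wait is all that keeps customers away from a large number
of cheap, slow servers. Visibility removes that wait, and customers abandon an expensive
fast server. The harder part of the theorem is to show that no other effect is larger.

\section{Proofs}
\label{sec:proofs}

All our Markov chains have countable state spaces and bounded jump rates. We write $\G$
for the generator and $Q=\sum_jn_j$. We use two standard facts about a positive recurrent
chain in stationarity. The first is the comparison theorem
\cite[Theorem 14.3.7]{MT}, applied after uniformization:
\begin{equation}\label{eq:compare}
f,h,h'\ge0\ \text{ and }\ \G f\le h'-h\quad\Longrightarrow\quad\E h\le\E h'.
\end{equation}
The second is that the probability flows into and out of any set of states are equal. In
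particular,
\begin{equation}\label{eq:cross}
\eta\,\Prob(J=j,\ n_j=k)=\mu_j\Prob(n_j=k+1),\qquad k\ge0.
\end{equation}
Hence the throughput of queue $j$ in the visible regime is $\nu_j=\mu_j\Prob(n_j>0)$, and
$\sum_j\nu_j=\eta$.

\begin{IEEEproof}[Proof of Lemma~\ref{lem:stable}]
Sensitivities are bounded away from zero, so there is a constant $\Delta$ such that
$x_J\le\min_jx_j+\Delta$. Averaging with weights $\mu_j$ gives
$\min_jx_j\le(Q+N)/\sum_j\mu_j$. For $f=\sum_jn_j(n_j+1)/(2\mu_j)$ we obtain
\[
\G f\le\eta\Bigl(\frac{Q+N}{\sum_j\mu_j}+\Delta\Bigr)-Q .
\]
The coefficient of $Q$ is negative, and the empty state can be reached from every state.
Foster's criterion gives a unique stationary distribution, and \eqref{eq:compare} gives
$\E Q<\infty$.
\end{IEEEproof}

The next lemma connects the two regimes.

\begin{lemma}\label{lem:balance}
Fix prices $c$, an allocation, and numbers $a_j$ such that
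$c_j+\beta a_j\le c_k+\beta a_k$ for all $j,k$ and
$\beta\in\operatorname{supp}(\boldlambda_j)$. Put $y_j=x_j-a_j$. For a non-decreasing
Lipschitz function $g$, define
\[
b_j=\lambda_j\E g(y_j)-\mu_j\E\bigl[\one\{n_j>0\}\,g(y_j-1/\mu_j)\bigr].
\]
Then $\sum_jb_j\ge0$.
\end{lemma}

\begin{IEEEproof}
Give each arrival a label $I$, independently of the state, so that arrivals labelled $j$
have intensity $\boldlambda_j$. Then, almost surely,
\begin{equation}\label{eq:choice}
c_J+\beta x_J\le c_I+\beta x_I
\end{equation}
and $c_I+\beta a_I\le c_J+\beta a_J$. Adding these gives $y_J\le y_I$. Therefore
$\eta\E g(y_J)\le\sum_j\lambda_j\E g(y_j)$. By \eqref{eq:cross}, the left side equals
$\sum_j\mu_j\E[\one\{n_j>0\}g(y_j-1/\mu_j)]$.
\end{IEEEproof}

For a Wardrop equilibrium we may take $a_j=d_j$ and $g(y)=y$. Using
$\E n_j=\mu_j\E x_j-1$, we then get
\begin{equation}\label{eq:b}
b_j=1-\frac{\E x_j}{d_j}+(\nu_j-\lambda_j)d_j\le2\rho_j .
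\end{equation}
To see the inequality, let $p=\Prob(n_j>0)\le\E n_j$. Then
\[
b_j\le1-(1-\rho_j)(1+p)+\frac{p-\rho_j}{1-\rho_j}.
\]
The right side is non-decreasing in $p$ and equals $2\rho_j$ at $p=1$.

\begin{IEEEproof}[Proof of Lemma~\ref{lem:free}]
Let $A$ be the set of used queues. By \eqref{eq:b}, $b_j\le0$ outside $A$, so
$\sum_{j\in A}b_j\ge0$. Also $d_j=d$ on $A$ and $\sum_{j\in A}(\nu_j-\lambda_j)\le0$.
Hence $\sum_{j\in A}\E x_j\le|A|d$. The mean delay of every class is $\E\min_jx_j$, which
is therefore at most $d$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:upper}]
Taking expectations in \eqref{eq:choice} gives
\[
V(c)+\sum_jc_j\nu_j\le\sum_jc_j\lambda_j+\sum_j\lambdabar_j\E x_j .
\]
Substituting \eqref{eq:toll} and the identity in \eqref{eq:b}, we find
$V(c)\le\sum_j\lambdabar_jd_j(1-b_j)$. By Lemma~\ref{lem:balance} and \eqref{eq:b},
\[
1-b_j\le1+\sum_{k\ne j}b_k\le1+2\sum_{k\ne j}\rho_k .
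\]
Both bounds follow, since $\sum_j\lambdabar_jd_j=U^*$ and $\rho_k<1$.
\end{IEEEproof}

The social cost need not be convex~\cite{BGM}, so first-order conditions do not by
themselves identify the optimum. For our examples we use a Lagrangian certificate.

\begin{lemma}\label{lem:cert}
Suppose there are finitely many classes, with sensitivities $\beta_i=v_i^2$, $v_i>0$. Let
$u_i>0$ and $\ell_i(z)=u_iz-v_i$. Given an allocation, say that class $i$ \emph{fits}
queue $j$ if
\begin{equation}\label{eq:fit}
\ell_i(\sqrt{\mu_j})=\max_{i'}\ell_{i'}(\sqrt{\mu_j})>0
\quad\text{and}\quad\mu_j-\lambda_j=v_i\sqrt{\mu_j}/u_i .
\end{equation}
Suppose that in some allocation every queue is used and serves only classes that fit it.
Then the social optima are exactly the allocations with this property. In such an
allocation, a queue $j$ serving only class $i$ has Pigouvian toll $u_i^2\rho_j$.
\end{lemma}

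\begin{IEEEproof}
Consider any allocation. Let $\eta_i$ be the arrival rate of class $i$, and
$\lambda_{ij}$ its rate at queue $j$. Then
\[
\sum_iu_i^2\eta_i-U=\sum_j\sum_i\lambda_{ij}(u_i^2-v_i^2d_j).
\]
The inner sum is zero if queue $j$ is unused. Otherwise, put $z=\sqrt{\mu_j}$ and
$s=\mu_j-\lambda_j$. The inner sum is then a weighted average, over the classes present,
of
\[
\lambda_j(u_i^2-v_i^2d_j)=\ell_i(z)^2-\bigl(u_i\sqrt s-v_iz/\sqrt s\bigr)^2 .
\]
If $\ell_i(z)\le0$, the left side is negative, because $d_j>1/z^2$. So the inner sum is at
most $(\max_i\ell_i(z))^2$, a positive number that does not depend on the allocation.
Equality holds exactly when the queue is used and all classes present fit it. This proves
the first claim. The second follows from \eqref{eq:toll} and \eqref{eq:fit}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:lower}]
\emph{The system and its optimum.} Put $M=\lfloor\eps^2N/5\rfloor$ and $\sigma=\eps M/4$.
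Throughout, $N$ is large in terms of $\eps$. There are $N-M-1$ \emph{slow} servers of
rate $(1+\eps)^{-2}$, $M$ \emph{medium} servers of rate $1$, and one \emph{fast} server,
numbered $N$, of rate $\sigma^2$. In Lemma~\ref{lem:cert}, take
\[
(u_1,v_1)=(1,1-\eps),\qquad(u_2,v_2)=(1+\eps,1),\qquad
(u_3,v_3)=(1+\eps+2\eps/\sigma,\ 1+\eps).
\]
The arrival rates are
\[
\eta_1=\frac{(N-M-1)\eps^2}{(1+\eps)^2},\qquad\eta_2=\frac{M\eps}{1+\eps},\qquad
\eta_3=\sigma^2-\frac{v_3\sigma}{u_3}.
\]
They satisfy
\begin{equation}\label{eq:rates}
\eta_1\ge2M,\qquad3\sigma\le\eta_2\le M,\qquad\eta_3\ge\sigma^2-\sigma .
\end{equation}

We have $\ell_2(z)-\ell_1(z)=\eps(z-1)$ and $\ell_3(z)-\ell_2(z)=\eps(2z/\sigma-1)$. So
the maximum in \eqref{eq:fit} is attained by class 1 alone at a slow server, by classes 1
and 2 at a medium server, and by class 3 alone at the fast server. It is positive in each
case. Split class 1 equally among the slow servers and class 2 equally among the medium
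servers, and send class 3 to the fast server. The second condition in \eqref{eq:fit} then
holds at every queue, so this allocation is optimal.

It is the only optimum. Indeed, in any optimum class 2 uses only medium servers, and each
server it uses has total load $\eps/(1+\eps)$. So class 2 accounts for the whole load of
all $M$ of them, and \eqref{eq:fit} determines the rest.

Each slow server contributes at most $\eps^2$ to $U^*$, each medium server contributes
$\eps$, and the fast server at most $u_3v_3\sigma\le2\sigma$. Hence
\begin{equation}\label{eq:Ustar}
U^*<2\eps^2N .
\end{equation}
Class 3 has mean delay $u_3/(v_3\sigma)=O_\eps(1/N)$. Its rate is of order $N^2$, while
$\eta_1+\eta_2\le N$. By Lemma~\ref{lem:cert}, the toll is $\eps^2$ at a slow server and
$\eps(1+\eps)$ at a medium server. At the fast server it is
\[
c_N=\Bigl(1+\eps+\frac{2\eps}{\sigma}\Bigr)\Bigl(1+\eps-\frac{1-\eps}{\sigma}\Bigr),
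\qquad\text{so that}\quad1<c_N<(1+\eps)^2=\beta_3 .
\]

\emph{Choices with visible queues.} We claim the following for the prices $c'$.
\begin{enumerate}
\item[(a)] Class 1 joins an idle medium server whenever there is one.
\item[(b)] Class 2 joins the fast server if $x_N<\eps^2/2$ and no medium server is idle.
\item[(c)] Class 3 joins the fast server if $x_N<\eps^2/2$.
\end{enumerate}
It suffices to check that, under $c$, the stated choice beats all others by more than
$\eps^2/2$.

For class 1, an idle medium server costs $1-\eps+2\eps^2\le1-2\eps^2$. A slow server
costs at least $\eps^2+(1-\eps^2)^2>1-\eps^2$. A busy medium server and the fast server
each cost more than $1$. This gives (a).

Now let $x_N<\eps^2/2$. For class 2, the fast server costs less than $\beta_3+\eps^2/2$.
A slow server costs at least $\beta_3+\eps^2$, and a busy medium server at least
$2+\eps+\eps^2$, which is larger still. This gives (b). For class 3, the fast server
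costs less than $\beta_3(1+\eps^2/2)$. A slow server costs at least $\beta_3^2$, and a
medium server at least $\beta_3+\eps(1+\eps)$. Both are at least $\beta_3(1+\eps^2)$,
which gives (c).

\emph{The fast queue fills up.} Let $Z$ be the number of idle medium servers. It
increases at rate at most $M$. By (a) and \eqref{eq:rates}, it decreases at rate at least
$2M$ whenever it is positive. Flow balance gives $\Prob(Z=z+1)\le\Prob(Z=z)/2$.
Multiplying by $z+1$ and summing yields $\E Z\le1$.

Let $K=\lceil\eps^2\sigma^2/2\rceil-1$ and $D=(K-n_N)^+$. Then $D>0$ implies
$x_N<\eps^2/2$, and in every state
\begin{equation}\label{eq:deficit}
\min\{x_N,1\}\ge\eps^2/2-D/\sigma^2 .
\end{equation}
With $\alpha=\eta_2/\eta_1\le1$, consider
\[
f=D(D+1)/2+\alpha DZ .
\]
A departure from the fast server raises $f$ by at most $D+1+\alpha Z$. A departure from a
medium server raises it by at most $\alpha D$. No other transition raises it. Suppose
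$D>0$. By (c), each class 3 arrival lowers $f$ by at least $D$. If $Z=0$, so does each
class 2 arrival, by (b). If $Z>0$, each class 1 arrival lowers $f$ by $\alpha D$, by (a).
Since $\alpha\eta_1=\eta_2$, the last two cases give the same bound on the drift. Thus in
every state, including those with $D=0$,
\[
\G f\le D(\sigma^2+\alpha M-\eta_3-\eta_2)+\sigma^2(1+Z)
\le-\frac{\sigma D}{2}+\sigma^2(1+Z).
\]
The last step uses \eqref{eq:rates}, which gives $\alpha M\le\eta_2/2$. By
\eqref{eq:compare}, $\E D\le4\sigma$.

Every server other than the fast one has $x_j\ge1$. So by \eqref{eq:deficit}, class 3 has
mean delay at least $\eps^2/2-4/\sigma\ge\eps^2/3$. Since $\sigma\sim\eps^3N/20$,
\begin{equation}\label{eq:Vlower}
V(c')\ge(\sigma^2-\sigma)\Bigl(\frac{\eps^2}{2}-\frac4\sigma\Bigr)
=(1-o(1))\frac{\eps^8N^2}{800}.
\end{equation}
Together with \eqref{eq:Ustar}, this proves \eqref{eq:lower}.
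\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:all}]
Fix the system just constructed. Add customers at a small total rate $\delta>0$, with
sensitivities uniform on $[\beta_1,\beta_3]$, and let $U^*_\delta$ be the new optimal
cost. Sending the added customers to the fast server shows that
$\limsup_{\delta\to0}U^*_\delta\le U^*$.

Deleting the added customers from any new optimum leaves an allocation of the original
system of cost at most $U^*_\delta$. The original allocations of cost at most $U^*+1$
form a compact set of $3\times N$ matrices, on which the cost is continuous and has a
unique minimizer. So as $\delta\to0$, the quantities $\lambda_j$ and $\lambdabar_j$
converge to their original optimal values, uniformly over the new optima. Choose $\delta$
so small that $U^*_\delta<2\eps^2N$, and that every new optimum uses all queues and has
Pigouvian tolls within $\eps^2/4$ of $c$.

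Let $\tilde c$ be the Pigouvian tolls of one such optimum, and let $c'$ be any prices for
which it is a Wardrop equilibrium. The function
\[
\beta\mapsto\min_j(c'_j+\beta d_j)-\min_j(\tilde c_j+\beta d_j)
\]
is continuous. By \eqref{eq:wardrop}, it equals $c'_j-\tilde c_j$ on
$\operatorname{supp}(\boldlambda_j)$. These supports are non-empty and cover
$[\beta_1,\beta_3]$. The function therefore takes finitely many values on that interval,
and so is constant there. Hence $c'$ and $\tilde c$ differ by a common constant and
induce the same choices. Statements (a)--(c) thus hold. The added arrivals can raise
neither $Z$ nor $f$, so \eqref{eq:Vlower} holds as well.
\end{IEEEproof}

For Theorem~\ref{thm:one} we need a bound on the total queue length that is uniform in
the server speeds.

\begin{lemma}\label{lem:pool}
Consider $k$ queues with rates $\mu_j=m_j^2$, where $m_j>1$. Put $S=\sum_jm_j$ and
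$\mu=\sum_j\mu_j$, and suppose that $S\ge4$ and $\mu/7\le\eta\le\mu-S/2$. Suppose each
arrival joins a queue minimizing $y_j=(n_j+1-m_j)/\mu_j$. Then
$\E Q=O(S+k\log 2k)$, with an absolute constant. This remains true if $n$ is part of a
larger positive recurrent chain whose state is used to break ties.
\end{lemma}

\begin{IEEEproof}
\emph{Step 1: no queue is far above the average.} Let
\[
t=\sum_j\mu_jy_j=Q+k-S,\qquad\alpha_j=\mu_j/\mu,\qquad\xi_j=\mu_jy_j-\alpha_jt^+ .
\]
All jumps of $\xi_j$ have size at most $1$. Suppose $\xi_j>0$. Then $y_j>0$, so queue $j$
is busy. Also $y_j>t/\mu\ge\min_iy_i$, so it receives no arrivals. An arrival raises
$t^+$ by some $p_+$ and a departure lowers it by some $p_-$, where
$0\le p_-\le p_+\le1$. Therefore
\[
\G\xi_j\le-\mu_j+\alpha_j(\mu p_--\eta p_+)\le-\mu_j+\alpha_j(\mu-\eta)\le-\mu_j/7 .
\]
In such a state, the squared jumps of $\xi_j$, weighted by their rates, sum to at most
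$\mu_j+2\mu\alpha_j^2\le3\mu_j$.

Let $\gamma=1/25$, $z=(\xi_j-1)^+$ and $f=e^{\gamma z}-1-\gamma z$. When $\xi_j>0$,
Taylor's formula gives
\[
\G f\le-\frac{\mu_j\gamma}{7}(e^{\gamma z}-1)+\frac32\mu_j\gamma^2e^{\gamma(z+1)}
\le\mu_j\gamma\Bigl(\frac17-\frac{e^{\gamma z}}{14}\Bigr).
\]
When $\xi_j\le0$ we have $\G f=0$ and $z=0$, so the final bound holds there too. By
\eqref{eq:compare}, $\E e^{\gamma z}\le2$. Put $r=1+25\ln(50k)$. Since
$s^+\le e^{\gamma s}/\gamma$ for all real $s$,
\begin{equation}\label{eq:tail}
\E\sum_j(\xi_j-r)^+\le1 .
\end{equation}

\emph{Step 2: accounting for idle servers.} Let $K_j=\lceil m_j\rceil-1\ge m_j/2$, so
that $y_j<0$ exactly when $n_j<K_j$. Let $H=\sum_j(K_j-n_j)^+\le S$. If $H>0$, then every
arrival lowers $H$ by one. Let $W$ be the total service rate of the queues with
$n_j\le K_j$, and $W_0$ that of the empty queues. Then $W_0\le W$ and $W_0\le4H^2$. Define
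\[
w(h)=\min\{1,8h^2/\eta\},\qquad X=Q+\sum_{h=1}^Hw(h).
\]
Thus $Q\le X\le Q+S$. An arrival changes $X$ by $1-w(H)$. A departure from queue $j$
changes it by $-1+w(H+1)$ if $n_j\le K_j$, and by $-1$ otherwise. Hence the jumps of $X$
have size at most $1$, we always have $\G X\le\eta$, and
\[
\G X=\eta-\mu+W_0-\eta w(H)+(W-W_0)w(H+1).
\]

Call a state \emph{good} if $W\le\eta/8$, and \emph{bad} otherwise. In a good state,
$W_0\le\eta w(H)/2$. If also $H\ge1$, then $w(H+1)\le4w(H)$, so
$Ww(H+1)\le\eta w(H)/2$. If instead $H=0$, then $Ww(1)\le1$. So in every good state,
\begin{equation}\label{eq:good}
\G X\le-S/2+1\le-S/4 .
\end{equation}

In a bad state, $W>\mu/56$. If $t>0$, then $\sum_j\xi_j=0$, and every queue with
$n_j\le K_j$ has $\xi_j\le1-\alpha_jt$. Summing gives $t\le56(k+\sum_j\xi_j^+)$, which is
trivially true for $t\le0$ as well. Put
\[
\theta=2S+56k(1+r),\qquad T=(X-\theta)^+ .
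\]
Since $X\le t+2S$, we have $T\le56\sum_j(\xi_j-r)^+$ in bad states. By \eqref{eq:tail},
$\E[T\one\{\text{bad}\}]\le56$.

\emph{Step 3: conclusion.} The total jump rate is at most $2\mu$, and $\eta+S/4\le\mu$.
So by \eqref{eq:good},
\[
\G(T^2/2)\le T\,\G X+\mu\le-ST/4+\mu T\one\{\text{bad}\}+\mu .
\]
By \eqref{eq:compare}, $S\,\E T/4\le57\mu\le57S^2$. Hence
$\E Q\le\theta+\E T\le\theta+228S$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:one}]
We may take $\beta=1$. By \eqref{eq:toll}, $c_j+d_j=\mu_jd_j^2$. By \eqref{eq:wardrop},
this has a common value at the used queues, and is no smaller at the others. A change of
time unit leaves $V(c)/U^*$ unchanged and makes the common value $1$. Writing
$m_j=\sqrt{\mu_j}$, each used queue then has
\begin{equation}\label{eq:sqrt}
m_j>1,\qquad d_j=1/m_j,\qquad\lambda_j=m_j(m_j-1),\qquad c_j=1-1/m_j .
\end{equation}
Each unused queue has $\mu_j\le1$ and $c_j=0$. Put $a_j=1-c_j\in(0,1]$ and
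$y_j=x_j-a_j$. With visible queues, each customer joins a queue minimizing $y_j$. We
abbreviate the optimal cost as
\[
L=U^*=\sum_j\lambda_ja_j=\sum_{j\text{ used}}(m_j-1).
\]

\emph{Lower bound.} Let $q=\sqrt{N-1}\ge1$. Take one fast server with $m_j=q+2$ and $q^2$
slow servers with $m_j=1+1/q$. Let $\eta=\sum_jm_j(m_j-1)=(q+1)(q+3)$. By
Lemma~\ref{lem:cert} with $u_1=v_1=1$, the allocation \eqref{eq:sqrt} is optimal. Its
cost is $L=2q+1$.

An idle slow server has $y_j=-q/(q+1)^2$. The fast server always has
$y_j\ge-(q+1)/(q+2)^2$, which is strictly larger. So customers join an idle slow server
whenever there is one. The number $Z$ of idle slow servers thus decreases at rate $\eta$
when positive, and increases at rate at most $(q+1)^2$. Flow balance gives
$\Prob(Z=z+1)\le\frac{q+1}{q+3}\Prob(Z=z)$, and hence $\E Z\le(q+1)/2$. By Little's law,
\[
V(c)=\E Q\ge q^2-\frac{q+1}{2}=\frac{q-1}{2}\,L .
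\]

\emph{Upper bound.} Since $\sum_j\rho_j\le L$, Theorem~\ref{thm:upper} gives $V(c)\le9L$
when $L<4$. Assume from now on that $L\ge4$. Let $Y=\min_jy_j$. A customer's expected
delay is $x_J=Y+a_J$, so
\begin{equation}\label{eq:split}
V(c)=L+\eta\E Y+\Gamma,\qquad\text{where }\ \Gamma=\sum_j(\nu_j-\lambda_j)a_j .
\end{equation}
We will show that
\begin{equation}\label{eq:two}
\eta\E Y\le O(L\log N),\qquad\Gamma\le\min\bigl\{N,\ (L+1)^2/4+2L\bigr\}.
\end{equation}
This suffices, because it gives $\Gamma/L\le\min\{N/L,L/4\}+3\le\sqrt N/2+3$.

\emph{The first bound in \eqref{eq:two}.} Number the used queues $1,\dots,N'$ in
decreasing order of speed. Let $k=\min\{N',\lceil4L\rceil\}$, and define $S$ and $\mu$ as
in Lemma~\ref{lem:pool} for the first $k$ queues. If $k=N'$, then $S=L+k$ and
$\eta=\mu-S$. If $k<N'$, then $S\ge k\ge4L$, and each remaining used queue has
$m_j-1\le L/k\le1/4$. Their total load is then at most $2L\le S/2$. In both cases
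\[
L\le S\le L+k\le6L,\qquad\mu-S\le\eta\le\mu-S/2 .
\]
As $\eta\ge L$, we also have $\mu\le7\eta$. So Lemma~\ref{lem:pool} applies to a
\emph{restricted} system in which the entire arrival stream uses the first $k$ queues.
Denote its variables by primes.

Run the two systems with the same arrivals and the same Poisson clocks of potential
service completions. We maintain $n_j\le n'_j$ for all $j\le k$. Departures preserve this
order. An arrival could violate it only by joining, in the original system, a queue
$j\le k$ with $n_j=n'_j$. In that case $y'_j=y_j\le y_i\le y'_i$ for all $i\le k$, so we
may send the arrival to queue $j$ in the restricted system too. Other ties in the
restricted system are broken by index. The coupled chain has a stationary distribution,
by the proof of Lemma~\ref{lem:stable} applied to the sum of the two test functions. Now
\[
Y\le\min_{j\le k}y'_j\le(Q'+k-S)/\mu\le Q'/\mu .
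\]
Hence $\eta\E Y\le\E Q'=O(L\log N)$.

\emph{The second bound in \eqref{eq:two}.} Each term of $\Gamma$ is at most
$(\mu_j-\lambda_j)a_j\le1$, so $\Gamma\le N$. For a used queue, put
$\delta_j=(\lambda_j-\nu_j)/m_j\le m_j-1$. Since $0<a_j\le1$ and
$\sum_j\nu_j=\sum_j\lambda_j$,
\begin{equation}\label{eq:gamma}
\Gamma\le\sum_j(\nu_j-\lambda_j)^+=\sum_j(\lambda_j-\nu_j)^+
=\sum_{j\text{ used}}m_j\delta_j^+ .
\end{equation}

Apply Lemma~\ref{lem:balance} with these $a_j$ and $g(y)=\min\{y,0\}$. An unused queue
has $b_j=0$, because $y_j-1/\mu_j=n_j/\mu_j-1\ge0$ when it is busy. For a used queue we
have two estimates. First, $g\le0$, and $g(y_j-1/\mu_j)\ge1/\mu_j-a_j$ when $n_j>0$. This
gives $b_j\le m_j-1$. Second, separating the state $n_j=0$,
\begin{align*}
\mu_j\E[\one\{n_j>0\}g(y_j-1/\mu_j)]
&=\mu_j\E g(y_j-1/\mu_j)+(\mu_j-\nu_j)a_j\\
&\ge\mu_j\E g(y_j)-1+(1+\delta_j).
\end{align*}
Since $g(y_j)\ge-1/m_j$, this gives $b_j\le-m_j\E g(y_j)-\delta_j\le1-\delta_j$.

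Let $A$ be the set of used queues with $\delta_j\ge1$, and let
$L_A=\sum_{j\in A}(m_j-1)$. Use the second estimate on $A$, and the first on the other
used queues. Then $\sum_jb_j\ge0$ yields $\sum_{j\in A}(\delta_j-1)\le L-L_A$. Also
$m_j\le L_A+1$ for $j\in A$, and $m\min\{m-1,1\}\le2(m-1)$ for all $m>1$. So by
\eqref{eq:gamma},
\begin{align*}
\Gamma&\le\sum_{j\in A}m_j(\delta_j-1)+\sum_{j\text{ used}}m_j\min\{\delta_j^+,1\}\\
&\le(L_A+1)(L-L_A)+2L\le(L+1)^2/4+2L .
\end{align*}
This proves \eqref{eq:two}, and the theorem follows from \eqref{eq:split}.
\end{IEEEproof}

\section{Summary and Discussion}
\label{sec:discussion}

We asked how much of the welfare guarantee of Pigouvian tolls remains when customers can
see the queues. For $N$ exponential FCFS servers, the worst loss relative to the hidden
optimum is of order $N$, and it is asymptotic to $\sqrt N/2$ for identical customers. The
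assumption of hidden queues in~\cite{BGM} therefore cannot be dropped at the expense of a
constant factor, even when all customers are alike.

The constant in Theorem~\ref{thm:lower} is small, and we have not tried to optimize it.
That theorem settles an order of growth and says little about systems of moderate size.
By contrast, the example in Theorem~\ref{thm:one} shows a loss as soon as $N\ge11$. Both
examples use one server that is much faster than the rest. We do not know the best
constant in the linear bound, or the order of the worst case with exactly two classes.

We also held the prices fixed, whereas an operator who knows that the queues are visible
can react. For identical customers, the restricted system in the proof of
Theorem~\ref{thm:one} shows that closing a suitable, possibly empty, set of servers
reduces the loss to $O(\log N)$. For heterogeneous customers, Corollary~\ref{cor:all}
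shows that any remedy by fixed prices must in general give up optimality for hidden
queues. It remains open whether some fixed prices $c$ always achieve $V(c)=O(U^*)$.

Finally, FCFS service makes a customer's delay independent of later arrivals. Under
processor sharing, customers must anticipate the choices of those who follow them, and
our upper bounds do not apply.

\end{document}
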